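# Rank Based Posteriors for Gaussian Scale Mixture Copulae: Counterexamples and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A copula with unknown marginals is usually fitted by evaluating its density at the rescaled ranks. We study this device for Bayesian semiparametric estimation of the $K$ dimensional elliptic copulae generated by Gaussian scale mixtures, with scaling matrix in a compact set of full rank matrices. For a Dirichlet process prior centred at the mixing law of the Student distribution with $r$ degrees of freedom, we find a necessary and sufficient condition on the ranks for the posterior to exist. If $r\ge 2K-3$, the posterior always exists, and it is strongly consistent when the true mixing law has a logarithmic moment. If $r<2K-3$ and the true copula is tail dependent, then almost surely it fails to exist for infinitely many sample sizes. We also consider general priors. Under mild moment conditions on the true mixing law and on draws from the prior, Kullback-Leibler support guarantees consistency in probability if and only if the true copula is tail independent.

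**Key Words:** Concurrent extremes, Dirichlet process, elliptic copula, improper posterior, posterior inconsistency, ranks, tail dependence.

## 1 Introduction

A distribution with continuous marginals is determined by those marginals and by its copula. The marginals are rarely known. A standard way to dispense with them is to divide the ranks of the data by $n+1$ and treat the result as a sample from the copula. For parametric families this gives the pseudo-likelihood of Genest et al. (1995). Combining it with a prior gives what we shall call the rank posterior (e.g. Min and Czado, 2010).

Sancetta (2008) studies semiparametric estimation of elliptic copulae through Gaussian scale mixtures, with a Dirichlet process prior on the mixing law as the leading example. His Theorem 12 asserts that strong consistency survives the use of consistently estimated marginals, provided a moment condition holds at almost every fixed parameter value. The closest later result is Theorem 1 of Liu (2026). It proves strong consistency of the rank posterior for compact, continuously parametrized models whose log densities have a common logarithmic envelope, including finite mixtures of Gaussian and Student copulae. Scale mixtures with an unrestricted mixing law have no such envelope.

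This paper shows how far consistency extends when ranks are used in that model. The scaling matrix is kept in a compact set of full rank matrices. There are three main results.

1. Under the Dirichlet process centred at the Student model with $r$ degrees of freedom, the rank posterior exists if and only if an explicit rank statistic is at most $r+1$ (Theorem 1). This holds at every sample size.
2. Among true copulae satisfying a logarithmic moment condition, this posterior exists and is consistent at all of them exactly when $r\ge2K-3$ (Theorem 4).
3. Under mild moment conditions, every prior with the Kullback-Leibler property is consistent in probability exactly when the true copula is tail independent (Theorem 5). The counterexample is a single prior whose rank posterior always exists. On Student data it puts almost all its mass near Gaussian copulae infinitely often.

With the model understood as in Section 1.1, the last example satisfies the hypotheses of Sancetta's Theorem 12 and violates its conclusion.

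Several ideas come from earlier work. Fernández and Steel (1998) point out that a proper prior need not give a posterior at samples of probability zero, such as those produced by rounding. Here the data are recorded exactly, and it is ranking that moves them to a null set. Our inconsistent prior has components tuned to the sample size, in the spirit of Barron et al. (1999). The link between tail dependence and extremes attained by a single observation is studied by Dombry et al. (2018) under a domain of attraction condition; we prove the elementary version that we need. The consistency proofs follow Wald (1949) for the numerator and Schwartz (1965) for the denominator.

The rest of this section fixes the model and gives an example. Section 2 states the results and Section 3 proves them.

### 1.1 Background on Gaussian Scale Mixture Copulae

Let $K\ge2$, let $\mathcal C$ be a compact set of full rank $K\times K$ correlation matrices, and let $\mathcal P$ be the set of probability measures on $(0,\infty)$ with the weak topology. For $\theta=(\Sigma,P)\in\Theta:=\mathcal C\times\mathcal P$, put $X=\sigma Z$, where $\sigma\sim P$ and $Z\sim N(0,\Sigma)$ are independent. The joint and marginal densities of $X$ are
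$$f_K(z)=\int\sigma^{-K}\phi_\Sigma(z/\sigma)P(d\sigma),\qquad f(x)=\int\sigma^{-1}\phi(x/\sigma)P(d\sigma),$$
where $\phi_\Sigma$ and $\phi$ are the $N(0,\Sigma)$ and $N(0,1)$ densities. If $Q$ is the quantile function of $f$, the copula $C_\theta$ of $X$ has density
$$c_\theta(u)=\frac{f_K(Q(u_1),\dots,Q(u_K))}{\prod_{k=1}^Kf(Q(u_k))}.\tag{1}$$
Multiplying $\sigma$ by a constant does not change (1). Let $G_r$ be the law of $(\chi_r^2/r)^{-1/2}$. The choice $P=G_r$ gives the Student copula with $r$ degrees of freedom.

Sancetta (2008) uses $V=\sigma^{-2}$ and writes the model as a mixture of Gaussian copulae with matrices $\Sigma/V$. His proofs evaluate $f_K$ at Gaussian quantiles, which in general does not give uniform marginals. We use the quantiles of the mixture itself, as his equation (2) and his Student example require. All comparisons with that paper refer to this reading.

The copula is *tail independent* if $\mathbb P(U_1>1-q,\,U_2>1-q)=o(q)$ as $q\to0$ for $U\sim C_\theta$, and *tail dependent* otherwise. Inequality (13) below shows that the choice of the pair of coordinates is immaterial. Full rank Gaussian copulae are tail independent, and Student copulae are tail dependent (see also Hult and Lindskog, 2002).

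### 1.2 Example of Nonexistence

Take $K=10$ series of daily returns and a Dirichlet process prior for $P$ centred at $G_4$. Suppose that one day is the worst day of the sample for seven of the series. By Theorem 1, the normalizing constant of the rank posterior is then infinite. This is so whatever the sample size, the precision of the Dirichlet process and the remaining data.

Informally, the cause is a mixing law with two groups of scales a factor $M$ apart. If the gap between the groups is aligned with the extreme ranks, the day in question contributes about $M^6$ to the likelihood. The gap has prior probability about $M^{-4}$, and aligning it costs a further factor $M^{-1}$.

## 2 Estimation Problem

The data are iid with continuous marginals and copula $C_0=C_{\theta_0}$, where $\theta_0=(\Sigma_0,P_0)\in\Theta$. Let $U_i\sim C_0$ be their unobserved probability integral transforms. For $n\ge2$, let $R_{ik}$ be the rank of $U_{ik}$ among $U_{1k},\dots,U_{nk}$, and put $\hat U_{ik}=R_{ik}/(n+1)$. Given a prior $\Pi$ on $\Theta$, define
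$$L_n(\theta)=\prod_ic_\theta(\hat U_i),\qquad\hat\Pi_n(A)=\frac{\int_AL_n\,d\Pi}{\int_\Theta L_n\,d\Pi}.$$
We say that $\hat\Pi_n$ *exists* if the denominator is positive and finite.

The density (1) need not be finite, or even defined, at the centre $(1/2,\dots,1/2)$. We therefore omit from $L_n$ any $\hat U_i$ equal to the centre. This concerns at most one observation, and none when $n$ is even.

Fix $\nu>0$ and a prior $\Pi_\Sigma$ with support $\mathcal C$. For $r>0$, put
$$\Pi^{(r)}=\Pi_\Sigma\times\mathcal D(\nu,G_r),$$
where $\mathcal D(\nu,G_r)$ is the Dirichlet process with precision $\nu$ and mean $G_r$.

### 2.1 Existence of the Posterior

Call $t_{ik}=|2\hat U_{ik}-1|$ the *level* of the pair $(i,k)$, and let $t_i^*=\max_kt_{ik}$. Observation $i$ is *tied* if $t_i^*$ is positive and is attained by at least two coordinates. The pair $(i,k)$ *straddles* $t$ if $t_{ik}<t<t_i^*$. For each positive level $t$, define
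$$m(t)=\sum_{i:\,t_i^*=t}\big(\#\{k:t_{ik}=t\}-1\big),\qquad s(t)=\#\{(i,k):t_{ik}<t<t_i^*\},$$
and put
$$D_n=\max_{t>0}\,\{m(t)-s(t)\},$$
the maximum being over the positive levels.

Each positive level belongs to exactly $2K$ pairs, and one observation accounts for at most $K$ of them. Hence $m(t)\le2K-2$. Let $N_n$ be the number of observations that are the sample maximum or minimum of at least one coordinate. At the highest level, $s=0$ and $m=2K-N_n$. Therefore
$$0\le2K-N_n\le D_n\le2K-2.\tag{2}$$

**Theorem 1** *For every $n\ge2$, every array of ranks and every $r>0$, the rank posterior under $\Pi^{(r)}$ exists if and only if $D_n\le r+1$.*

In particular, there is no posterior when the $2K$ sample extremes fall on fewer than $2K-r-1$ observations.

### 2.2 Consistency of the Posterior

Let $A_\epsilon=\{\theta\in\Theta:\int|c_\theta-c_{\theta_0}|>\epsilon\}$. The first condition concerns the true copula and the second concerns the prior.

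**Condition 2** *(i.) $\int|\ln\sigma|\,P_0(d\sigma)<\infty$; (ii.) $\int\sigma^{-1}P_0(d\sigma)<\infty$.*

**Condition 3** *(i.) For $\Pi$-almost all $\theta$, there is a $\beta>0$ with $\int(\sigma^{-K}+\sigma^\beta)P(d\sigma)<\infty$; (ii.) for all $\epsilon>0$, $\Pi\{\theta:\int c_{\theta_0}\ln(c_{\theta_0}/c_\theta)<\epsilon\}>0$.*

**Theorem 4** *Let $\Pi=\Pi^{(r)}$ and suppose that Condition 2(i.) holds. Then Condition 3 holds, and so do the following statements.*

*(i.) For every $\epsilon>0$, almost surely, $\hat\Pi_n(A_\epsilon)\to0$ along those $n$ for which $\hat\Pi_n$ exists. If $r\ge2K-3$, it exists for all $n$.*

*(ii.) If $r<2K-3$ and $C_0$ is tail dependent, then $\limsup_n\mathbb P(\hat\Pi_n\text{ does not exist})>0$. Moreover, almost surely, $\hat\Pi_n$ fails to exist for infinitely many $n$.*

Under $\Pi^{(r)}$, nonexistence is thus the only possible failure. Under other priors, the posterior can exist and be wrong.

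**Theorem 5** *(i.) Suppose that $C_0$ is tail independent and that Conditions 2 and 3 hold. Then $\hat\Pi_n$ exists with probability tending to one, and $\hat\Pi_n(A_\epsilon)\to0$ in probability for every $\epsilon>0$.*

*(ii.) There is a prior $\Pi^*$, not depending on $\theta_0$, whose rank posterior exists for every array of ranks and which satisfies Condition 3 whenever Condition 2(i.) holds. Under $\Pi^*$, for every tail dependent $C_0$ there is an $\epsilon>0$ such that*
$$\limsup_n\mathbb P\big(\hat\Pi_n(A_\epsilon)>1/2\big)>0\qquad\text{and}\qquad\limsup_n\hat\Pi_n(A_\epsilon)=1\quad a.s.$$

#### 2.2.1 Remarks on Conditions 2 and 3

All Gaussian and Student copulae satisfy Condition 2. Part (ii.) is weaker than Condition 2 of Sancetta (2008), and it is used only in Theorem 5(i.). Part (i.) adds a logarithmic restriction on large scales. Condition 3(i.) requires only almost sure finiteness, with no bound on the prior probability of large values.

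### 2.3 The Student Copula

For Student data, failure has probability bounded away from zero as $n$ grows. In high dimension, it is the typical outcome.

**Proposition 6** *Let $P_0=G_a$ for some $a>0$. Then $\liminf_n\mathbb P(N_n=2)>0$. There is also a constant $B_a$, depending only on $a$, such that for all $n$, $K$, $\Sigma_0$ and $r<2K-1$,*
$$\mathbb P\big(\hat\Pi_n\text{ exists under }\Pi^{(r)}\big)\le\frac{B_a(\ln2K)^{1+a/2}}{2K-r-1}.$$

#### 2.3.1 Checking the Conditions of Sancetta's Theorem 12

Take Student data and either of the priors $\Pi^{(r)}$ and $\Pi^*$. Both priors have full support. The conditions of Sancetta (2008), in his numbering, hold for the following reasons. He allows the estimated marginals to depend on $n$, so we read the last two for triangular arrays.

- Conditions 2 and 3 require a moment of $V$ of order above $K/2$ and a full rank $\Sigma_0$. Here $V$ is Gamma distributed and $\Sigma_0\in\mathcal C$.
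- Condition 4 requires polynomial decay of the prior mean tail of $V$ and stretched exponential decay of the prior tail of $|\Sigma|^{-1}$. Here the first tail decays exponentially and $|\Sigma|^{-1}$ is bounded.
- Condition 10 requires $\hat U_i-U_i\to0$ almost surely. This holds uniformly in $i\le n$ by the Glivenko-Cantelli theorem.
- Condition 11 requires bounded moments of some order above one of $\ln\{c_\theta(\hat U_i)/c_\theta(U_i)\}$, for almost all $\theta$. Lemma 15(ii.) gives this for every order, uniformly in $i$ and $n$.

Nevertheless, the proof of Theorem 5(ii.) and Proposition 6 show that $\hat\Pi_n(A_\epsilon)>1/2$ under $\Pi^*$ with probability bounded away from zero. This includes even $n$, so the convention about the centre plays no role. The step that fails in the proof of his Theorem 12 is the passage from a limit at each fixed $\theta$ to a supremum over $\theta$.

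### 2.4 Further Remarks

The tied observations are entirely responsible for these failures, which suggests a simple remedy.

**Proposition 7** *Suppose that Conditions 2(i.) and 3 hold. Compute the ranks from the full sample and then omit the tied observations from $L_n$. Almost surely, their number is $o(n/\ln n)$, the resulting posterior exists, and its mass on $A_\epsilon$ tends to zero for every $\epsilon>0$. The posterior based on $U_1,\dots,U_n$ also exists and is consistent almost surely.*

The nonexistence result concerns the evaluation of a density at the ranks. The rank likelihood of Hoff (2007) and the pseudo rank likelihood of Smith et al. (2025) are built from probabilities, so their normalizing constants are always finite.

We do not determine whether Theorem 5(i.) holds almost surely, and we do not treat priors whose scaling matrices approach singularity.

## 3 Proofs

Each theorem is first deduced from lemmata, which are then stated and proved.

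**Notation 8** *$\Phi$ is the standard Gaussian distribution function and $\bar\Phi=1-\Phi$.*

*The letters $C$ and $c$, without subscripts, denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K,\mathcal C,\nu,r$.*

*$\gamma=1/(n+1)$. The positive levels lie in $[\gamma,1-2\gamma]$, and consecutive levels are $2\gamma$ apart.*

*$T$ is the set of tied observations and $S=\{t:m(t)>0\}$, so that $|S|\le|T|$.*

*Given $P$, $H$ is the distribution function of $|X_1|$ and $x(t)=H^{-1}(t)$. For $0<t<1$,*
$$h(t)=x(t)f(x(t))=\int\psi(x(t)/\sigma)P(d\sigma)<1,\qquad\psi(y)=y\phi(y).$$

*For $u\in(0,1)^K$, $t_k=|2u_k-1|$, so that $|Q(u_k)|=x(t_k)$. The difference between the largest and the second largest of $t_1,\dots,t_K$ is $d(u)$.*

*$\ell(\theta)=\int\ln c_\theta\,dC_0$ and $\alpha=\nu G_r$.*

We record four basic facts. First, $f$ decreases on $[0,\infty)$ and $H'=2f$. Hence
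$$\frac1{f(x(t))}\le\frac{2x(t')}{t'-t},\qquad0\le t<t'<1.\tag{3}$$

Second, the form of the Gamma density gives, for $z>0$,
$$\alpha(z,\infty)\le Cz^{-r},\qquad\alpha(0,z]\le Ce^{-c/z^2},\qquad\alpha(z,2z]\ge cz^{-r}\ \text{ if }z\ge1/2.\tag{4}$$

Third, under a Dirichlet process the masses of a finite partition have a Dirichlet distribution whose parameters are the $\alpha$-masses. The normalized restrictions to the cells are Dirichlet processes, independent of each other and of the masses. The weak support of a Dirichlet process consists of all laws carried by the support of its mean (Ferguson, 1973; Ghosal and van der Vaart, 2017, ch. 4).

Fourth, if $\theta_j\to\theta$, then $c_{\theta_j}\to c_\theta$ locally uniformly on $\{u:\min_kt_k>0\}$. Indeed, on compact sets away from the origin, the kernels defining $f$ and $f_K$ are bounded and Lipschitz uniformly in $\sigma$, and the quantile functions converge locally uniformly. By Scheffé's lemma, the convergence also holds in $L_1$. We call this fact *continuity*.

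### 3.1 Proof of Theorem 1

**Proof of Theorem 1.** Almost surely under the prior, $f(0)<\infty$, so $L_n>0$. An untied observation entering $L_n$ has $d(\hat U_i)\ge2\gamma$. Lemmata 9 and 10 therefore give
$$L_n(\theta)\le n^{Cn}\prod_{t\in S}h(t)^{-D_n}.\tag{5}$$
If $D_n\le r+1$, Lemma 11 yields
$$\int L_n\,d\Pi^{(r)}\le n^{Cn}.\tag{6}$$

If $D_n>r+1$, choose $t$ with $m(t)-s(t)=D_n$. Take $b$ large enough for Lemma 12 to apply and for $\alpha(b,\infty)<D_n-r-1$. For all large $M$, that lemma bounds $\int L_n\,d\Pi^{(r)}$ from below by a constant multiple of
$$M^{D_n-r-1-\alpha(b,\infty)}(\ln M)^{-2K^2-r}.$$
This tends to infinity with $M$. ■

#### 3.1.1 Upper Bounds for the Likelihood

**Lemma 9** *Suppose that $t=\max_kt_k>0$ is attained by exactly $j$ coordinates of $u$, and that all the others satisfy $t_k\le t-2\rho$, where $0<\rho\le1$. Then, for all $\theta$,*
$$c_\theta(u)\le C\rho^{-K}h(t)^{1-j}\prod_{k:\,t_k<t}\frac{x(t_k+\rho)}{x(t-\rho)}.$$
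*Each ratio is at most one. In particular, $c_\theta(u)\le Cd(u)^{-K}$ whenever $d(u)>0$.*

**Proof.** Write $x=x(t)$ and $z=(Q(u_1),\dots,Q(u_K))$. The quadratic form $z'\Sigma^{-1}z$ is at least the corresponding form of any subvector of $z$.

Let $j\ge2$, and take $k\ne l$ with $|z_k|=|z_l|=x$. Then
$$z'\Sigma^{-1}z\ge\frac{2x^2}{1+|\Sigma_{kl}|}\ge(1+c)x^2.$$
Since $y^{K-1}e^{-cy^2/2}$ is bounded, $f_K(z)\le Cx^{1-K}f(x)$. Insert this in (1). For each coordinate with $t_k<t$, (3) gives $1/f(x(t_k))\le2x(t_k+\rho)/\rho$. The bound follows because $x\ge x(t-\rho)$.

Let $j=1$. Then $z'\Sigma^{-1}z\ge x^2$, so $f_K(z)\le Ca(x)f(x)$, where
$$a(y)=\frac1{f(y)}\int\sigma^{-K}\phi(y/\sigma)P(d\sigma).$$
This is the mean of $\sigma^{1-K}$ under the law proportional to $\sigma^{-1}e^{-y^2/(2\sigma^2)}P(d\sigma)$. Its derivative with respect to $y^2/2$ is minus the covariance of the decreasing functions $\sigma^{1-K}$ and $\sigma^{-2}$, so $a$ is nonincreasing. With $x'=x(t-\rho)>0$,
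$$\rho\,a(x)\le2\int_{x'}^xa(y)f(y)\,dy\le2\int\sigma^{1-K}\bar\Phi(x'/\sigma)P(d\sigma)\le C(x')^{1-K}.$$
Apply (3) to the other coordinates as before. For the last assertion, take $\rho=d(u)/2$. ■

The next lemma shows that each straddling pair cancels one tie.

**Lemma 10** *There is a set $B\supseteq T$ of observations entering $L_n$, depending only on the ranks, such that $|B|\le K|T|$ and, for all $\theta$,*
$$\prod_{i\in B}c_\theta(\hat U_i)\le n^{C|T|}\prod_{t\in S}h(t)^{-D_n}.$$

**Proof.** For each $t\in S$, select $\min\{m(t),s(t)\}$ pairs that straddle $t$. There are at most $\sum_tm(t)\le(K-1)|T|$ selections. Let $B$ consist of $T$ and the observations that own a selected pair.

Apply Lemma 9 with $\rho=\gamma$ to every $i\in B$. The powers of $h$ multiply to $\prod_{t\in S}h(t)^{-m(t)}$.

Suppose that $(i,k)$ was selected for the levels $v_1<\dots<v_p$. The intervals $[v_j,v_j+\gamma]$ are disjoint and lie in $[t_{ik}+\gamma,t_i^*-\gamma]$. By monotonicity of $x(\cdot)$ and (3),
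$$\frac{x(t_{ik}+\gamma)}{x(t_i^*-\gamma)}\le\prod_{j=1}^p\frac{x(v_j)}{x(v_j+\gamma)}\le\prod_{j=1}^p\frac{2h(v_j)}\gamma.$$
Bound all other ratios by one. The resulting exponent of $1/h(t)$ is $\max\{m(t)-s(t),0\}\le D_n$, and $h(t)<1$. ■

#### 3.1.2 Statement and Proof of Lemma 11

The following estimate is at the critical exponent. It is what settles the case $D_n=r+1$.

**Lemma 11** *For every set $S'$ of positive levels,*
$$\int\prod_{t\in S'}h(t)^{-(r+1)}\,d\Pi^{(r)}\le n^{C|S'|}.$$

**Proof.** Put $\eta_*=(\gamma/24)^4/2$. A level with $h(t)>\eta_*$ contributes a factor of at most $n^C$. Split the integral according to the subset of levels with $h(t)\le\eta_*$. It is then enough to show, for $p\ge1$ positive levels $v_1<\dots<v_p$, that
$$\int\prod_{j=1}^ph(v_j)^{-(r+1)}1\{h(v_j)\le\eta_*\}\,d\Pi^{(r)}\le n^{Cp}.\tag{7}$$

For integers $k_j$ and $l_j$, put $z_j=2^{k_j}$ and $\eta_j=2^{-l_j}$. Consider the event
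$$E=\{z_j/2<x(v_j)\le z_j,\ \ \eta_j/2<h(v_j)\le\eta_j,\ \ j=1,\dots,p\}.$$
Only nonempty events with all $\eta_j\le(\gamma/24)^4$ contribute to (7).

**Control over the shape of $P$.** Define
$$y_j=\frac{\gamma z_j}{36\eta_j}>z_j,\qquad\lambda=\sqrt{l_p}\ge2,\qquad J=(z_p/\lambda,z_p].$$
We claim that on $E$,
$$|P(0,z_j]-v_j|\le8\eta_j\le\frac\gamma4,\qquad P(z_j,y_j]\le\frac\gamma4,\qquad P(J)\le6\cdot2^{-l_p/4}\le\frac\gamma4.\tag{8}$$
To see this, put $\xi=x(v_j)/\sigma$. Then $v_j=\int(2\Phi(\xi)-1)\,dP$ and $\int\psi(\xi)\,dP\le\eta_j$.

- If $\sigma\le z_j$, then $\xi>1/2$ and $2\bar\Phi(\xi)\le2\phi(\xi)/\xi\le8\psi(\xi)$. If $\sigma>z_j$, then $\xi<1$ and $2\Phi(\xi)-1\le8\psi(\xi)$. This proves the first bound.
- On $(z_j,y_j]$, we have $\psi(\xi)\ge\phi(1)z_j/(2y_j)\ge z_j/(9y_j)$. This proves the second.
- For $j=p$ and $\sigma\in J$, we have $\psi(\xi)\ge\phi(\lambda)/2\ge e^{-l_p/2}/6$. Since $e^{1/2}<2^{3/4}$, this proves the third.

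Set $y_0=0$, $z_j'=z_j$ for $j<p$, and $z_p'=z_p/\lambda$. Define
$$I_j=(y_j,z'_{j+1}]\quad(0\le j<p),\qquad I_p=(y_p,\infty).$$
By (8) and the spacing of the levels, on $E$ the distribution function of $P$ at the right end of each $I_j$ exceeds its value at the left end by at least $\gamma/2$. As $E$ is nonempty, the end points are in increasing order. Thus $I_0,\dots,I_p$, the $p$ intervals $(z_j,y_j]$ and $J$ partition $(0,\infty)$. Call the $I_j$ heavy cells and the others light cells.

**Control over the probability of $E$.** Apart from the constant $\Gamma(\nu)$, the Dirichlet density of this partition has one factor $w^{a-1}/\Gamma(a)$ for each cell, where $w$ is the $P$-mass and $a$ the $\alpha$-mass of the cell. Take all masses except that of $I_p$ as free variables. Since $\Gamma(a+1)\ge1/2$, the factor of a heavy cell is at most $4a/\gamma$ on $E$.

For fixed light masses, the map from the masses of $I_0,\dots,I_{p-1}$ to $(P(0,z_j])_{j\le p}$ has Jacobian one. By (8), these masses range over a set of volume at most $\prod_j16\eta_j$. For a light cell,
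$$\int_0^{w_0}\frac{w^{a-1}}{\Gamma(a)}\,dw\le2w_0^a.$$
Use this with $w_0=6\cdot2^{-l_p/4}$ for $J$, and with $w_0=1$ for the other light cells. We obtain
$$\Pi^{(r)}(E)\le n^{Cp}\,\alpha(I_0)\,2^{-l_p\alpha(J)/4}\prod_{j=1}^p\eta_j\,\alpha(I_j).$$

We now apply (4) three times. For $j\ge1$,
$$\alpha(I_j)\le Cy_j^{-r}\le n^C\eta_j^rz_j^{-r}.$$
Since $I_0$ lies to the left of both $z_1$ and $z_p/\lambda$,
$$\alpha(I_0)\le C\exp(-cz_1^{-2}-cl_pz_p^{-2}).$$
If $z_p\ge1$, then either $z_p/\lambda\ge1/2$ and $J\supseteq(z_p/\lambda,2z_p/\lambda]$, or $J\supseteq(1/2,1]$. In both cases,
$$\alpha(J)\ge c\min\{1,l_p^{r/2}z_p^{-r}\}.$$
Hence, whether $z_p<1$ or $z_p\ge1$, the contribution of $E$ to (7) is at most
$$n^{Cp}e^{-c/z_1^2}\Big[e^{-cl_p}+\exp\big(-cl_p^{1+r/2}z_p^{-r}\big)\Big]\prod_{j=1}^pz_j^{-r}.$$

**Control over the sum.** The sum of the square bracket over $l_p$ is at most $C(1+z_p^{r'})$, where $r'=2r/(2+r)<r$.

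For $j<p$, the inequality $y_j<z_{j+1}$ gives $2^{l_j}<36z_{j+1}/(\gamma z_j)$. Given the $k$'s, this leaves at most $n^C(1+|k_j|)(1+|k_{j+1}|)$ values of $l_j$. Also, $z_1^{-2}\ge p^{-1}\sum_jz_j^{-2}$. The left side of (7) is therefore at most
$$n^{Cp}\Big[\sum_{k\in\mathbb Z}(1+|k|)^2(1+2^{kr'})\,2^{-kr}\exp(-c4^{-k}/p)\Big]^p.$$
The terms with $k\ge0$ have a bounded sum, because $r'<r$. Those with $k<0$ sum to at most $Cp^r$, because $e^{-y}\le Cy^{-r}$. Since $p\le n$, (7) follows. ■

#### 3.1.3 Statement and Proof of Lemma 12

**Lemma 12** *Fix $n$, a positive level $t$ and $b\ge1$. For large $M$, put $\delta=1/M$, $w=\ln M$ and*
$$J_1=(w,2w],\qquad J_2=(M,2M],\qquad J_3=(b,\infty)\setminus(J_1\cup J_2).$$
*Let $\mathcal P_M$ be the set of $P$ such that*
$$\int_{(0,b]}\sigma^{-1}dP\le b,\qquad\delta\le P(J_1)\le2\delta,\qquad w\delta\le P(J_2)-(1-t)\le(w+1)\delta,\qquad P(J_3)\le\delta.$$
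*For all large $M$, all arrays of ranks and all $\theta\in\mathcal C\times\mathcal P_M$,*
$$L_n(\theta)\ge cM^{m(t)-s(t)}w^{-2K^2}.$$
*If $b$ is large enough, then for all large $M$,*
$$\Pi^{(r)}(\mathcal C\times\mathcal P_M)\ge cM^{-r-1-\alpha(b,\infty)}w^{-r}.$$
*Here and in the proof, constants may also depend on $n$ and $b$.*

**Proof. Control over the quantiles.** Let $P\in\mathcal P_M$, so that $P(0,b]\ge t-(w+4)\delta$. We use $2\Phi(y)-1\le y$ for $y\ge0$, and $2\Phi(y)-1\ge y/2$ for $0\le y\le1$. First,
$$H(w)\le1-P(J_2)+w\delta\le t.$$
Next, put $A=8/(1-t)$. For large $M$, $2\bar\Phi(Aw/b)\le\delta$, and so
$$H(Aw)\ge P(0,b]-\delta+(1-t)Aw\delta/4\ge t+(w-5)\delta\ge t.$$
Thus $w\le x(t)\le Aw$.

The bound $H(y)\ge t-\gamma-2\bar\Phi(y/b)$ shows that $x(t')\le C$ for all levels $t'<t$. The bound $H(y)\ge1-\delta-2\bar\Phi(y/(2M))$ shows that $x(t')\le CM$ for all levels $t'$.

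**Control over the likelihood.** Everywhere, $f\le b+1$. For $y\ge w$ and large $M$,
$$f(y)\le b\phi(w/b)+3\delta+\delta\le5\delta.$$
By Markov's inequality, $P(0,t/(4b)]\le t/4$, so $P(t/(4b),b]\ge t/2$ for large $M$. We bound $f_K$ from below by restricting its integral to one interval.

- If $t_i^*<t$, use $(t/(4b),b]$. This gives $f_K\ge c$, so $c_\theta(\hat U_i)\ge c$.
- If $t_i^*=t$ is attained $j$ times, use $J_1$. This gives $f_K\ge c\delta w^{-K}$, so $c_\theta(\hat U_i)\ge cM^{j-1}w^{-K}$. There are at most $2K$ such observations.
- If $t_i^*>t$ and $j$ coordinates have level below $t$, use $J_2$. This gives $f_K\ge c\delta^K$, so $c_\theta(\hat U_i)\ge cM^{-j}$.

Multiplying over $i$ proves the first assertion.

**Control over the prior mass.** Let $P_b$ be the normalized restriction of $P$ to $(0,b]$. The prior mean of $\int\sigma^{-1}dP_b$ stays bounded as $b\to\infty$. For large $b$, the event $\int\sigma^{-1}dP_b\le b$ therefore has probability at least $1/2$. It implies the first requirement of $\mathcal P_M$, and it is independent of the masses of $(0,b],J_1,J_2,J_3$.

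Integrate the Dirichlet density over the permitted masses of $J_1,J_2,J_3$. Since $1/\Gamma(a)\ge ca$ for $0<a\le\nu$, the four cells contribute at least
$$c,\qquad c\,\alpha(J_1)\delta^{\alpha(J_1)},\qquad c\,\alpha(J_2)\delta,\qquad c\,\delta^{\alpha(J_3)}.$$
The second assertion follows from (4) and $\alpha(J_1)+\alpha(J_3)\le\alpha(b,\infty)$. ■

### 3.2 Proof of Theorems 4 and 5

Put
$$\Lambda_n=\int\prod_{t\in S}h(t)^{-D_n}\,d\Pi.$$

**Proof of Theorem 4.** Condition 3 holds by Lemma 14. If $\hat\Pi_n$ exists, then $D_n\le r+1$ by Theorem 1, so $\Lambda_n\le n^{C|T|}$ by Lemma 11. Lemma 13 then gives $\hat\Pi_n(A_\epsilon)\le\exp(-n\epsilon^2/4+o(n))$ almost surely. If $r\ge2K-3$, then $D_n\le r+1$ always holds by (2). This proves (i.).

If $r<2K-3$ and $N_n=2$, then $D_n=2K-2>r+1$. Part (ii.) follows from Theorem 1 and Lemma 16. ■

**Proof of Theorem 5.** (i.) On the event $D_n=0$, the likelihood is bounded by (5). It is positive $\Pi$-almost everywhere by Condition 3(i.), so $\hat\Pi_n$ exists. On the same event, $\Lambda_n=1$. Apply Lemmata 13 and 17.

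(ii.) For each $j\ge2$, apply Lemma 12 with sample size $j$, with $b=1$ and with the highest level $t=1-2/(j+1)$. Let $P_j$ have masses
$$t-(w+1)\delta,\qquad\delta,\qquad1-t+w\delta$$
at the points $1$, $2w$ and $2M$. Then $P_j\in\mathcal P_M$. At this level, $m(t)-s(t)=2K-N_j$. We can therefore choose $M=M_j$ so large that $(w+1)\delta\le1/j$ and
$$L_j(\Sigma,P_j)\ge e^{j^2}\quad\text{for all }\Sigma\in\mathcal C\text{, whenever }N_j<2K.\tag{9}$$
The laws $P_j$ converge weakly to the point mass at one, which generates the Gaussian copulae. Define
$$\Pi^*=\tfrac12\Pi^{(2K-3)}+\sum_{j\ge2}2^{-j}\,\Pi_\Sigma\times\Delta_j,$$
where $\Delta_j$ is the point mass at $P_j$. Each $P_j$ has finite support. Hence Condition 3 follows from Lemma 14 whenever Condition 2(i.) holds.

To prove existence, fix $n$. Each $P_j$ is carried by $[1,\infty)$, so $f_K\le C$ under $P_j$. Each factor in the denominator of (1) is at least $f(x(1-2\gamma))$, which is positive and has a positive limit as $j\to\infty$. Thus $\sup_{j,\Sigma}L_n(\Sigma,P_j)<\infty$. Together with (6), this shows that $\hat\Pi_n$ exists.

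Now let $C_0$ be tail dependent. The Gaussian copula densities with $\Sigma\in\mathcal C$ form a compact subset of $L_1$ that does not contain $c_{\theta_0}$. Let $2\epsilon$ be its distance from $c_{\theta_0}$. By continuity and compactness, $\mathcal C\times\{P_j\}\subseteq A_\epsilon$ for all but finitely many $j$.

Apply Lemma 15(ii.) to the exceptional $j$, and (6) to the Dirichlet component. With $C$ now depending on $\theta_0$ as well,
$$\int_{A_\epsilon^c}L_n\,d\Pi^*\le n^{Cn}.$$
By (9), on the event $N_n<2K$,
$$\hat\Pi_n(A_\epsilon^c)\le n^{Cn}2^ne^{-n^2},$$
which tends to zero. Since $2<2K$, Lemma 16 completes the proof. The same argument applies with $A_\epsilon$ replaced by any $L_1$ neighbourhood of these Gaussian copulae. ■

#### 3.2.1 The Posterior Ratio

**Lemma 13** *Suppose that Conditions 2(i.) and 3 hold, and let $\epsilon>0$. Almost surely, $|T|\ln n=o(n)$ and, for all large $n$,*
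$$\int_{A_\epsilon}L_n\,d\Pi\le e^{-n\epsilon^2/4}\Lambda_n\int L_n\,d\Pi.$$

**Proof. Control over the ties.** By the Dvoretzky-Kiefer-Wolfowitz inequality and the Borel-Cantelli lemma, almost surely $\max_{i,k}|\hat U_{ik}-U_{ik}|\le n^{-1/3}$ for large $n$. Then $|d(\hat U_i)-d(U_i)|\le4n^{-1/3}$.

Put $W_i=3\ln(8/d(U_i))$, which is integrable by Lemma 15(iii.). If $d(U_i)\ge8n^{-1/3}$, then $d(\hat U_i)\ge d(U_i)/2$. Otherwise, $\ln n\le W_i$. A positive value of $d(\hat U_i)$ is at least $1/n$. It follows that
$$\ln\frac1{d(\hat U_i)}\le W_i\ \text{ if }d(\hat U_i)>0,\qquad|T|\ln n\le\sum_{i\le n}W_i1\{W_i\ge\ln n\}.\tag{10}$$
The last sum is $o(n)$ almost surely, by the strong law.

Take $B$ from Lemma 10. Let $\mu_n$ put mass $1/n$ on each $\hat U_i$ that enters $L_n$ and has $i\notin B$. Almost surely, $\mu_n\to C_0$ weakly. By Lemma 9, the function $g=\ln C+K\ln(1/d)$ dominates every $\ln c_\theta$. By (10) and the strong law, $g$ is uniformly integrable under the $\mu_n$. Hence
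$$\int g\,d\mu_n\to\int g\,dC_0<\infty.$$
Fix an outcome for which these statements hold.

**Control over the numerator.** We claim that
$$\limsup_n\sup_{\theta\in A_\epsilon}\int\ln c_\theta\,d\mu_n\le\ell(\theta_0)-\epsilon^2/2.\tag{11}$$
Choose $\theta_n\in A_\epsilon$ along a subsequence that attains the limit superior. Rescale $\sigma$ so that the corresponding quantile functions satisfy $x_n(1/2)=1$. There are two cases.

Suppose first that $x_n(v)/x_n(1-v)\to0$ along a further subsequence, for some $v\in(0,1/4)$. Consider the open set
$$O=\{u:t_1>1-v/2,\ t_k<v/2\text{ for }k\ge2\},$$
which has $C_0(O)>0$. Lemma 9 with $\rho=v/2$ shows that $c_{\theta_n}\to0$ uniformly on $O$. Outside $O$, we have $\ln c_{\theta_n}\le g$. Thus $\int\ln c_{\theta_n}d\mu_n\to-\infty$, and (11) holds.

Otherwise, for every such $v$, $x_n(v)$ stays away from zero and $x_n(1-v)$ stays bounded. The laws of $\ln|X_1|$ are then tight, and so are those of $\ln\sigma=\ln|X_1|-\ln|Z_1|$. Along a further subsequence, $\theta_n\to\theta\in\Theta$. By continuity, $\int|c_\theta-c_{\theta_0}|\ge\epsilon$.

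Let $0\le\chi\le1$ be continuous, with compact support in the open set $\{d>0,\ \min_kt_k>0\}$, which has full $C_0$-measure. Since $g-\ln c_{\theta_n}\ge0$, continuity gives
$$\liminf_n\int(g-\ln c_{\theta_n})\,d\mu_n\ge\int\chi\,(g-\ln c_\theta)\,dC_0.$$
Letting $\chi$ increase to one bounds the left side of (11) by $\ell(\theta)$. Pinsker's inequality gives $\ell(\theta)\le\ell(\theta_0)-\epsilon^2/2$, which proves (11).

Combining (11), Lemma 10 and $|T|\ln n=o(n)$, we get
$$\int_{A_\epsilon}L_n\,d\Pi\le\Lambda_n\exp\{n\ell(\theta_0)-n\epsilon^2/2+o(n)\}.$$

**Control over the denominator.** For $\theta$ as in Condition 3(i.), $\ln c_\theta$ is continuous and satisfies the bound of Lemma 15(ii.). As in Liu (2026), this bound has a bounded empirical second moment at the ranks, because each coordinate runs through a fixed grid. The empirical law of the $\hat U_i$ converges weakly to $C_0$. Hence $n^{-1}\ln L_n(\theta)\to\ell(\theta)$ for all these $\theta$, on the same event of probability one.

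Fatou's lemma and Condition 3(ii.) now give
$$\liminf_n\frac1n\ln\int L_n\,d\Pi\ge\ell(\theta_0).$$
Since $\ell(\theta_0)$ is finite by Lemma 15(iii.), the result follows. ■

**Lemma 14** *Under Condition 2(i.), $\Pi^{(r)}$ satisfies Condition 3 for every $r>0$.*

**Proof.** Put $\mathcal M(P)=\int(\sigma^{-K}+\sigma^{r/2})\,dP$. Its prior mean is finite, which proves Condition 3(i.).

Let $y_0$ be the quantile function of $P_0$. Let $P^N$ be the law of $\sigma\sim P_0$ clipped to $[1/N,N]$, where $N\ge2$. Its quantile function $y$ satisfies $|\ln y|\le|\ln y_0|$.

For any $P$, we have $H(z)\le t/2+z/y(t/2)$, so $x(t)\ge(t/2)y(t/2)$. Also $f(x)\le1/x$. Lemma 15(i.) therefore gives, uniformly in $N$,
$$\ln c_{(\Sigma_0,P^N)}(u)\ge-C\sum_{k=1}^K\Big[1+\ln\frac1{t_k(1-t_k)}+\Big|\ln y_0\Big(\frac{t_k}2\Big)\Big|+\Big|\ln y_0\Big(\frac{1+t_k}2\Big)\Big|\Big].$$
Each $t_k$ is uniform under $C_0$, so the right side is integrable by Condition 2(i.). By continuity and Fatou's lemma, we can fix $N$ with $\ell(\Sigma_0,P^N)>\ell(\theta_0)-\epsilon$.

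Put $R=N^K+N^{r/2}+1$. By Lemma 15(ii.) and dominated convergence, $\ell$ is continuous on $\{\theta:\mathcal M(P)\le R\}$. It remains to show that every neighbourhood of $(\Sigma_0,P^N)$ within this set has positive prior mass.

Write $P=(1-W)P'+WP''$, where $P'$ and $P''$ are the normalized restrictions to $[1/N,N]$ and to its complement. These three components are independent, $W$ has a Beta law, and $\mathcal M(P'')<\infty$ almost surely. With positive probability, therefore, $P'$ is as close to $P^N$ as we wish, $W$ is as small as we wish, and $W\mathcal M(P'')\le1$. On this event $\mathcal M(P)\le R$. Finally, $\Sigma_0$ is in the support of $\Pi_\Sigma$. ■

**Lemma 15** *(i.) Let $y$ be the quantile function of $P$, and let $q=1-\max_kt_k$. Then*
$$f_K(Q(u_1),\dots,Q(u_K))\ge c\,q^C\,y(1-q/2)^{-K}.$$

*(ii.) If $\int(\sigma^{-K}+\sigma^\beta)\,dP\le R$, then, with $C$ depending also on $\beta$ and $R$,*
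$$|\ln c_\theta(u)|\le C\Big(1+\sum_k\ln\frac1{1-t_k}\Big).$$

*(iii.) Under Condition 2(i.), $\int\ln(1/d)\,dC_0<\infty$ and $0\le\ell(\theta_0)<\infty$.*

**Proof.** (i.) Put $x=x(1-q)$ and $y=y(1-q/2)$. We have $q=\int2\bar\Phi(x/\sigma)\,dP$, $2\bar\Phi(z)\le e^{-z^2/2}$ and $P(y,\infty)\le q/2$. Hence
$$\int_{(0,y]}e^{-x^2/(2\sigma^2)}\,dP\ge q/2.$$
Choose $\kappa\ge1$ such that $z'\Sigma^{-1}z\le\kappa\max_kz_k^2$ on $\mathcal C$. By Jensen's inequality,
$$f_K\ge cy^{-K}\int_{(0,y]}e^{-\kappa x^2/(2\sigma^2)}\,dP\ge cy^{-K}(q/2)^\kappa.$$

(ii.) Both $f$ and $f_K$ are at most $C$. Markov's inequality gives $y(1-q/2)\le Cq^{-1/\beta}$, so (i.) proves the lower bound on $\ln c_\theta$. It also gives $x((1+t)/2)\le C(1-t)^{-1/\beta}$. The upper bound follows from (3) with $t'=(1+t)/2$.

(iii.) Let $p_j=P_0[2^j,2^{j+1})$. Since $\sum_j|j|p_j<\infty$, comparison with a two sided geometric law gives $\sum_jp_j\ln(1/p_j)<\infty$.

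Let $X=\sigma Z$ under $\theta_0$, with $2^j\le\sigma<2^{j+1}$, and put $Z^*=\max_k|Z_k|$. On $[0,\sigma Z^*]$, we have $f\ge p_j\phi(2Z^*)/(2\sigma)$. Therefore
$$d(U)\ge\min_{k\ne l}\big|H(|X_k|)-H(|X_l|)\big|\ge p_j\,\phi(2Z^*)\min_{k\ne l}\min_\pm|Z_k\pm Z_l|.\tag{12}$$
Each $Z_k\pm Z_l$ is a nondegenerate Gaussian variable, so the logarithm of the right side of (12) is integrable. Lemma 9 then gives $\ell(\theta_0)<\infty$, and Jensen's inequality gives $\ell(\theta_0)\ge0$. ■

#### 3.2.2 Ranks and Tail Dependence

In this subsection, $X_i=\sigma_iZ_i$ are iid under $\theta_0$ and have probability integral transforms $U_i$. A generic copy is denoted by $X=(X_1,\dots,X_K)$. Put
$$\pi(y)=\frac{\mathbb P(\min_kX_k>y)}{\mathbb P(X_1>y)}.$$

For $k\ne l$, the variances of $Z_k\pm Z_l$ are less than four. So for each $\epsilon>0$ there is an $R$ such that $\mathbb P(|Z_k|>z,|Z_l|>z)\le\epsilon\bar\Phi(z)$ for $z\ge R$. Also,
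$$\mathbb P(\min_kX_k>y)\ge P_0(y/R,\infty)\,\mathbb P(\min_kZ_k>R).$$
Splitting according to whether $\sigma\le y/R$ gives, for a finite constant $B_\epsilon$ and all $y>0$,
$$\frac{\mathbb P(|X_k|>y,\,|X_l|>y)}{\mathbb P(X_1>y)}\le\epsilon+B_\epsilon\pi(y).\tag{13}$$
Thus tail independence is equivalent to $\pi(y)\to0$. It implies that the left side of (13) tends to zero for every pair.

**Lemma 16** *If $C_0$ is tail dependent, then $\limsup_n\mathbb P(N_n=2)>0$, and almost surely $N_n=2$ for infinitely many $n$.*

**Proof.** Define $y_n$ by $\mathbb P(X_1>y_n)=1/n$. For $y_n\le y\le y_{n+1}$, we have $\pi(y)\le(1+1/n)\pi(y_n)$. Hence $\limsup_n\pi(y_n)>0$.

We have $N_n=2$ if one observation has all coordinates above $y_n$, another has all coordinates below $-y_n$, and the rest lie in $[-y_n,y_n]^K$. For $n\ge4K$, this gives
$$\mathbb P(N_n=2)\ge n(n-1)\Big(\frac{\pi(y_n)}n\Big)^2\Big(1-\frac{2K}n\Big)^{n-2}\ge c\,\pi(y_n)^2.\tag{14}$$
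The event that $N_n=2$ infinitely often thus has positive probability. It is invariant under finite permutations of the observations, so its probability is one by the Hewitt-Savage law. ■

**Lemma 17** *If $C_0$ is tail independent and Condition 2(ii.) holds, then $\mathbb P(D_n=0)\to1$.*

**Proof.** It is enough to show that, with probability tending to one, every positive level has $m(t)=0$ or $s(t)\ge2K$. Put $\tau_{ik}=|2U_{ik}-1|$. These variables are uniform, and $\max_{i,k}|t_{ik}-\tau_{ik}|\to0$ almost surely. By (13),
$$\mathbb P(1-\tau_{ik}\le q,\ 1-\tau_{il}\le q)=o(q),\qquad k\ne l.\tag{15}$$
Fix $\epsilon>0$.

**Control over high levels.** Uniform order statistics are distributed as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j$ are partial sums of standard exponential variables. Almost surely, $\Gamma_j/j$ is bounded away from zero and infinity. Apply this to $U_{ik}$ and to $1-U_{ik}$. We obtain an $A\ge1$, not depending on $n$, such that with probability at least $1-\epsilon$,
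$$A^{-1}\le\frac{1-t_{ik}}{1-\tau_{ik}}\le A\qquad\text{for all }i,k.\tag{16}$$

By (15), there is a $q_0\in(0,1/2)$ such that for $q\le q_0$ the event
$$\{1-\tau_{i1}<q/A,\ \ 1-\tau_{i2}>2Aq\}$$
has probability at least $q/(2A)$. When it occurs and (16) holds, the pair $(i,2)$ straddles every level with $q\le1-t<2q$.

Take $q=2^j/n\le q_0$. The number of such $i$ is binomial with mean at least $2^j/(2A)$. If $2^j\ge8AK$, Chebyshev's inequality shows that this number is below $2K$ with probability at most $8A2^{-j}$. Choose $j_0$ with $2^{j_0}\ge8AK$ and $\sum_{j\ge j_0}8A2^{-j}\le\epsilon$. Outside an event of probability $2\epsilon$, (16) holds and $s(t)\ge2K$ whenever $2^{j_0}/n\le1-t\le q_0$.

Suppose instead that $1-t<2^{j_0}/n$ and $m(t)>0$. Under (16), some observation then has two coordinates with $1-\tau_{ik}\le A2^{j_0}/n$. By (15), the probability that such an observation exists is $n\cdot o(1/n)=o(1)$.

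**Control over low levels.** Given $\sigma$ and $X_1$, the variable $X_2$ is Gaussian with standard deviation at least $c\sigma$. For $|x|\le1$, it follows that
$$\mathbb P(|X_2|\le y\mid X_1=x)\le\frac C{f(1)}\int\min\{1,y/\sigma\}\,\sigma^{-1}P_0(d\sigma).$$
By Condition 2(ii.), this tends to zero with $y$. Choose $\eta\in(0,1/2)$ so that the bound at $y=x(2\eta)$ is at most $\epsilon/(2K+2)$.

Let $I$ be the set of $i$ for which $t_{i1}$ is one of the $K+1$ smallest levels. For large $n$, $2K+1\le|I|\le2K+2$. The set $I$ depends only on the first coordinates, and $\max_{i\in I}|X_{i1}|\to0$ in probability. Conditioning on the first coordinates shows that $t_{i2}>\eta$ for all $i\in I$, outside an event of probability $\epsilon+o(1)$.

When this holds, consider a positive level $t<\eta$. If $t$ is among the $K+1$ smallest levels, an observation with $t_i^*=t$ would belong to $I$ and have $t_{i2}<\eta$. So $m(t)=0$. Any other level below $\eta$ is straddled by every pair $(i,1)$ with $i\in I$.

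**Control over the remaining levels.** A positive proportion of the observations have $\tau_{i1}>1-q_0/2$ and $\tau_{i2}<\eta/2$. For large $n$, each corresponding pair $(i,2)$ straddles all levels in $[\eta,1-q_0]$.

Altogether, $\limsup_n\mathbb P(D_n>0)\le3\epsilon$, and $\epsilon$ is arbitrary. ■

### 3.3 Proof of Propositions 6 and 7

**Proof of Proposition 6.** In this proof, $C$ and $c$ depend only on $a$. We have $P_0(z,\infty)\le Cz^{-a}$ for all $z>0$. For $y$ at or above the upper quartile of $X_1$, both $P_0(y,\infty)$ and $\mathbb P(X_1>y)$ lie between $cy^{-a}$ and $Cy^{-a}$. For such $y$, $\pi(y)\ge c\,\mathbb P(\min_kZ_k>1)$. The first assertion follows from (14).

Next we show that $\mathbb EN_n\le C(\ln2K)^{1+a/2}$. If $n\le4\ln2K$, this follows from $N_n\le n$. Otherwise, choose $y$ with $n\mathbb P(X_1>y)=\ln2K$. Then $y$ exceeds the upper quartile, so $ny^{-a}\le C\ln2K$.

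An observation counted by $N_n$ either has $\max_k|X_{ik}|>y$, or attains a sample maximum that is at most $y$, or attains a sample minimum that is at least $-y$. Consequently,
$$\mathbb EN_n\le Cny^{-a}\,\mathbb E\max_k|Z_k|^a+2Ke^{-\ln2K}\le C(\ln2K)^{1+a/2}.$$
The last step uses the Gaussian maximal inequality, which holds for every correlation matrix. By Theorem 1 and (2), existence requires $N_n\ge2K-r-1$. Markov's inequality completes the proof. ■

**Proof of Proposition 7.** The bound on $|T|$ is part of Lemma 13. In both likelihoods, almost surely every point has $d>0$. They are thus bounded in $\theta$ by Lemma 9, and positive $\Pi$-almost everywhere by Condition 3(i.). So both posteriors exist.

For the first likelihood, repeat the proof of Lemma 13 with $B=T$. The observations in $B$ no longer appear, so Lemma 10 is not needed and $\Lambda_n$ is replaced by one. Omitting $o(n)$ points does not affect the argument for the denominator.

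For the second, repeat the proof with $\mu_n$ equal to the empirical law of $U_1,\dots,U_n$. The strong law gives the required uniform integrability of $g$ and of the bound in Lemma 15(ii.).

In both cases, almost surely, the posterior mass of $A_\epsilon$ is eventually at most $e^{-n\epsilon^2/4}$. ■
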